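# Minimax Error Exponents of Data-Driven Two-Sided Moment Matching under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately two-sided moment matching can be carried out when white Gaussian noises of known intensities act on the input and output of a single-input single-output continuous-time system. The data are one noisy impulse response and a record of length $T$ of the two-sided interconnection, with a generator of order $\nu$. The system has unknown order, positive static gain and at most $k$ right half-plane zeros. Its gain at high frequency $\xi$ is comparable to $|\xi|^{-r}$, it has no imaginary zeros, and its damping is at least of order $|\xi|^\zeta$, with $0\le\zeta\le1$, all with uniform bounds. For $2k\le\nu<2(k+r)$ we prove that the minimax error in the matrix $\Upsilon\Pi$ is $T^{-(\nu-2k+1)/(4r-\zeta)+o(1)}$. The lower bound is caused by dynamics above the measurable bandwidth, and an explicit estimator attains the exponent. For larger $\nu$ the error is of order $\sqrt{\log T/T}$, and for smaller $\nu$ it does not vanish.

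*Key words:* model reduction, moment matching, data-driven, two-sided, lower bounds, minimax estimation.

## 1 Introduction

Moment matching reduces a linear system by interpolating its transfer function at prescribed points, see, *e.g.*, [1]. The steady-state description in [2] made these interpolation data measurable, and [3] used it to estimate $\nu$ moments from the response to a signal generator of order $\nu$. A model of order $\nu$ can match $2\nu$ moments [4]. Mao and Scarciotti [5] showed how to obtain this two-sided model from two experiments. In one, an impulse response drives a filter of order $\nu$. In the other, the system is placed between the generator and the filter, which yields the matrix $\Upsilon\Pi$ on which the model depends.

Section 3.2 of [5] adds white noise at the input and at the output of the system. It analyses the impulse experiment, but the estimation of $\Upsilon\Pi$ under these noises is examined only by simulation. In this paper we find the best error exponent that any processing of these data can guarantee. Consider systems of relative degree $r$, with at most $k$ right half-plane zeros and damping exponent $\zeta$, which satisfy the uniform gain and sign conditions of Assumption 2. Our main result is that, for $2k\le\nu<2(k+r)$, the minimax error after time $T$ is

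$$T^{-\frac{\nu-2k+1}{4r-\zeta}+o(1)} .$$

In this range the exponent is strictly smaller than $1/2$. This is so even for minimum-phase systems, and even though the interpolation points are fixed.

The exponent has a simple origin. The generator reveals $\nu/2$ phases. The input disturbance reveals the gain, but only up to a frequency $\Omega$. The gain above $\Omega$ contributes phase terms of sizes $\Omega^{-1},\Omega^{-3},\dots$ at the interpolation points. Of the measured phases, $k$ are spent on the zeros and the others cancel the first $\nu/2-k$ terms. We prove that no estimator can remove the next term, and that the effective bandwidth is $\Omega=T^{1/(4r-\zeta)}$. Damping enters because many narrow resonances can be undetectable in the output spectrum and still add up in the phase.

We mention the closest earlier results. In [6] the method of [5] is extended to multivariable systems, and noise added to the samples of the filter state is treated by least squares. In [7] the moment mismatch of discrete-time systems is bounded under a rank condition involving the system order. Finite-sample guarantees at the frequencies excited by a multisine are given in [8]. To our knowledge, no lower bound or optimal rate has been published for the noisy interconnection of [5].

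Several of our tools are borrowed. Output spectra are combined with harmonic tests in operational modal analysis [9]. The gain–phase relation is due to Bode [10], and its continuity for rational functions is studied in [11]. Cancelling out-of-band contributions with known phases is the idea of multiply subtractive dispersion relations [12, 13]. Priors with equal low-order statistical moments were used for lower bounds in [14, 15]. The rate $\sqrt{\log T/T}$ is familiar from the estimation of analytic spectral densities [16].

Section 2 describes the data and states the main theorem. Section 3 proves the lower bounds, Section 4 constructs the estimator, and Section 5 gives an example.

**Notation.** The imaginary unit is $\iota$, the spectrum of $A$ is $\sigma(A)$, and $\langle\xi\rangle=\sqrt{1+\xi^2}$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. Kullback–Leibler divergence and total variation distance are denoted by KL and TV. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the generator, the filter, the noise intensities, the parameters of the class and $\epsilon$. They never depend on $T$ or on the particular system. Throughout, $T$ is sufficiently large.

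## 2 Preliminaries

### 2.1 The Two-Sided Interconnection under Noise

Consider a minimal single-input single-output system $\dot x=Ax+Bu$, $y=Cx$, with transfer function $W$ and impulse response $h$. Let $\Pi$ and $\Upsilon$ solve

$$A\Pi+BL=\Pi S,\qquad Q\Upsilon=\Upsilon A+RC .$$

The two-sided model of [4] is determined by $C\Pi$, $\Upsilon B$ and $\Upsilon\Pi$. We keep the hypotheses of [5] on the generator and the filter.

**Assumption 1.** The matrices $S,Q\in\mathbb R^{\nu\times\nu}$ have simple imaginary eigenvalues and no eigenvalue in common. The pair $(S,L)$ is observable, and the pairs $(S,\omega(0))$ and $(Q,R)$ are controllable.

It follows that $\nu$ is even, that $0$ is not an interpolation point, and that $\chi(s)=\det(sI-S)$ is an even polynomial. The noisy two-sided interconnection is

$$\dot\omega=S\omega,\qquad \dot x=Ax+B(L\omega+v),\qquad \dot\varpi=Q\varpi+R(Cx+z), \tag{1}$$

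with $x(0)=0$ and $\varpi(0)=0$. The unmeasured signals $v$ and $z$ are independent white Gaussian noises with known intensities $\sigma_v^2,\sigma_z^2>0$.

The *data* consist of two records. The first is $\varpi$ on $[0,T]$. The second is $\varpi$ on $[0,\infty)$ in an independent experiment in which $L\omega+v$ is replaced by a unit impulse. Since $R\ne0$, observing $\varpi$ is equivalent to observing $y+z$. We write $\mathbb P_W$ for the law of the data.

In eigenbases of $S$ and $Q$, with eigenvalues $s_j$ and $q_i$, the resolvent identity gives

$$(C\Pi)_j=W(s_j)L_j,\quad (\Upsilon B)_i=R_iW(q_i),\quad (\Upsilon\Pi)_{ij}=R_iL_j\frac{W(s_j)-W(q_i)}{q_i-s_j}, \tag{2}$$

where $R_i,L_j\neq0$. Thus $\Upsilon\Pi$ is a scaled Loewner matrix [17].

### 2.2 The Class of Systems and the Minimax Error

Fix integers $k\ge0$ and $r\ge1$, and numbers $\zeta\in[0,1]$ and $\alpha\in(0,1)$. Let

$$D=\{s:\operatorname{Re}s\ge-\alpha\langle\operatorname{Im}s\rangle^\zeta\}.$$

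On $D$ we have $|1+s|\asymp1+|s|$, and $D/\Omega\subset D$ for $\Omega\ge1$. Put $\mathcal B(s)=(1-s)/(1+s)$ and $\mu=\sup_D|\mathcal B|\in(1,\infty)$, and fix $M\ge4\mu^k$.

**Assumption 2.** $W$ belongs to the class $\mathcal W$ of real rational functions, of any order, such that:

- (a) $|(s+1)^rW(s)|\le M$ on $D$;
- (b) $|(s+1)^rW(s)|\ge1/M$ on the imaginary axis, and $W(0)>0$;
- (c) $W$ has at most $k$ zeros with positive real part, counted with multiplicity.

The case $\zeta=0$ imposes a stability margin, while $\zeta=1$ also imposes a minimal damping ratio. Every asymptotically stable system with $W(0)>0$ and no imaginary zeros lies in such a class. Define

$$\mathcal E(T)=\inf\ \sup_{W\in\mathcal W}\mathbb E_W\big\|\widehat{\Upsilon\Pi}-\Upsilon\Pi\big\|,$$

where the infimum is over all measurable functions $\widehat{\Upsilon\Pi}$ of the data.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\beta=\nu-2k+1$.

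1. If $2k\le\nu<2(k+r)$, then for every $\epsilon>0$
$$T^{-\beta/(4r-\zeta)-\epsilon}\lesssim\mathcal E(T)\lesssim T^{-\beta/(4r-\zeta)} .$$
If $\zeta=1$, the lower bound holds with $\epsilon=0$.
2. If $\nu\ge2(k+r)$, then $\mathcal E(T)\asymp\sqrt{\log T/T}$.
3. If $\nu<2k$, then $\mathcal E(T)\asymp1$.

The same bounds hold for the estimation of $\Upsilon B$.

The result follows from Theorems 5, 7 and 11 below. The upper bound in case 3 holds because $\Upsilon\Pi$ and $\Upsilon B$ are bounded on $\mathcal W$.

### 2.3 The Law of the Data

Let $f(\xi)=|W(\iota\xi)|^2$. This is the Fourier transform of $\gamma(t)=\int_0^\infty h(\tau)h(\tau+|t|)\,d\tau$. By Assumption 2(a),

$$\|W\|_\alpha^2:=\int_0^\infty h(t)^2e^{2\alpha t}dt=\frac1{2\pi}\int_{\mathbb R}|W(-\alpha+\iota\xi)|^2d\xi\lesssim1,$$

and hence $|\gamma(t)|\lesssim e^{-\alpha|t|}$. For real even $g\in L^2$ with inverse Fourier transform $\check g$, let $\mathcal T_g$ be the operator on $L^2[0,T]$ with kernel $\check g(t-t')$. It satisfies

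$$\|\mathcal T_g\|\le\|g\|_\infty,\qquad \|\mathcal T_g\|_{HS}^2\le T\|g\|_2^2 .$$

The first record is the Gaussian process $Y(e)=\int_0^Te(t)(y+z)\,dt$, $e\in L^2[0,T]$. Its mean function and covariance operator are

$$\bar y=C\Pi\omega+\tilde y,\qquad K=\sigma_z^2I+\sigma_v^2(\mathcal T_f-\mathcal H\mathcal H^*). \tag{3}$$

Here $\tilde y(t)=-\int_t^\infty h(\tau)L\omega(t-\tau)\,d\tau$, and $\mathcal H:L^2[0,\infty)\to L^2[0,T]$ has kernel $h(t+\tau)$. Both are linear in $W$, and $\|\tilde y\|_2+\|\mathcal H\|_{HS}\lesssim\|W\|_\alpha$. Moreover, $K\succeq\sigma_z^2I$ and $\|K\|\lesssim1$.

Since $\int_0^T\omega\omega^\top dt\gtrsim TI$, least squares estimates $C\Pi$ with root mean square error $O(T^{-1/2})$. By (2), it therefore suffices to prove Theorem 1 for the values $W(q)$, $q\in\sigma(Q)$.

We use the reference system $W_0=(s+1)^{-r}\mathcal B^k$, for which $f_0=\langle\xi\rangle^{-2r}$. If $g\in L^2$ is real and even with $\sigma_v^2\|g-f_0\|_\infty\le\sigma_z^2/2$, let $\mathbb G_g$ be the Gaussian law obtained from $\mathbb P_{W_0}$ by replacing $\mathcal T_{f_0}$ with $\mathcal T_g$ in (3). In particular, $\mathbb G_{f_0}=\mathbb P_{W_0}$.

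**Lemma 2.** For every $W\in\mathcal W$,

$$\mathrm{KL}(\mathbb P_W,\mathbb G_g)\lesssim\|W-W_0\|_\alpha^2+T\|f-g\|_2^2+T\max_{\sigma(S)}|W-W_0|^2 .$$

*Proof.* The symmetrized divergence of two finite-dimensional Gaussian laws is

$$\tfrac12\operatorname{tr}\big[(K-K')(K'^{-1}-K^{-1})\big]+\tfrac12(\bar y-\bar y')^\top(K^{-1}+K'^{-1})(\bar y-\bar y').$$

If $K,K'\succeq\sigma_z^2I/2$, this is $O(\|K-K'\|_{HS}^2+\|\bar y-\bar y'\|^2)$, uniformly in the dimension. Apply this to the first coordinates of $Y$ in an orthonormal basis, let their number grow, and use (3). The impulse record adds $\|h-h_0\|_2^2/(2\sigma_z^2)$. ∎

We also use the standard testing bound [18, Ch. 2]. Suppose that two priors on $\mathcal W$ are supported on sets whose values $W(q)$ are at distance at least $\Delta$, and that the resulting laws of the data satisfy $\mathrm{TV}\le1-c$. Then every estimator of $W(q)$ has worst-case expected error at least $c\Delta/4$. Recall that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

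## 3 Lower Bounds via Hidden Phase

In this section we construct systems that have different moments at $\sigma(Q)$ and cannot be told apart from the data. We first use one fast filter, and then many resonances.

### 3.1 Perturbation by a Fast Filter

For a real polynomial $a$ of degree at most $k$ with $a(0)=1$, let $\mathcal B_a(s)=a(-s)/a(s)$. Put $a_0=(1+s)^k$. On $D$ we have $\mathcal B_a-\mathcal B^k=O(\|a-a_0\|)$ for $a$ near $a_0$. Hence, for such $a$ and real rational $\Phi$,

$$|\log\Phi|\le\tfrac12\ \text{ on }D\quad\Longrightarrow\quad(s+1)^{-r}\mathcal B_a\Phi\in\mathcal W. \tag{4}$$

**Lemma 3.** For small real $\delta$ there are a polynomial $a_\delta=a_0+O(\delta)$ as above and an odd real polynomial $\tau$, with coefficients $O(\delta)$, such that

$$\frac{\mathcal B_{a_\delta}(s)}{\mathcal B(s)^k}\,\frac{1+\tau(s)}{1-\tau(s)}=1+\frac{2\delta\,s\chi(s)}{a_0(-s)\,a_\delta(s)\,(1-\tau(s))}. \tag{5}$$

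If $\nu\ge2k$, then $\deg\tau\le\beta$. If $\nu<2k$, then $\tau=0$.

*Proof.* Split $p(s)=a_0(s)a(-s)$ into its even and odd parts $p_e$ and $p_o$. For $a$ near $a_0$ the degree of $p_e$ is $2k$. Division gives $s\chi=p_e\tau_a+\varrho_a$, where $\tau_a$ and $\varrho_a$ are odd, depend smoothly on $a$, and $\deg\varrho_a<2k$.

The identity $p_o=\delta\varrho_a$ consists of $k$ equations in the $k$ free coefficients of $a$, and it holds at $(a,\delta)=(a_0,0)$. If $\dot a$ is in the kernel of its derivative there, then $a_0(s)\dot a(-s)=a_0(-s)\dot a(s)$. Thus $a_0$ divides $\dot a$, and $\dot a(0)=0$ forces $\dot a=0$. The implicit function theorem gives $a_\delta$.

With $\tau=\delta\tau_{a_\delta}$, the odd part of $p(1+\tau)$ is $p_o+p_e\tau=\delta s\chi$. Since $\mathcal B_a/\mathcal B^k=p(s)/p(-s)$, this is (5). ∎

The factor $(1+\tau)/(1-\tau)$ has unit gain, but it need not be stable. We imitate it at low frequencies by a stable minimum-phase filter.

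**Definition 1.** A function $G$ has *jet* $\mathbf c\in\mathbb R^r$ if $\log G$ is analytic and bounded by $1$ on $|s|\le1/2$, and $\log G(s)=\sum_{l=0}^{r-1}c_ls^{2l+1}+O(s^{2r})$.

**Lemma 4.** (a) For small $\mathbf c$ there is a real rational $G_{\mathbf c}$, of order at most $2r-1$ and with jet $\mathbf c$, such that $|\log G_{\mathbf c}|\lesssim\|\mathbf c\|$ on $D\cup\{|s|\le1/2\}$. For $\Omega\geq1$ it satisfies

$$\int_{\mathbb R}f_0(\xi)^2\big(|G_{\mathbf c}(\iota\xi/\Omega)|^2-1\big)^2d\xi\lesssim\|\mathbf c\|^2\,\Omega^{1-4r}. \tag{6}$$

(b) Suppose $\nu\ge2k$. For small $t\ge0$ and large $\Omega$, put $\delta=t\Omega^{-\beta}$. There is $\mathbf c_t=O(t)$ such that, for every $G$ with jet $\mathbf c_t$, the function $W(s)=(s+1)^{-r}\mathcal B_{a_\delta}(s)G(s/\Omega)$ satisfies

$$W-W_0=t\,\Omega^{-\beta}\,\Xi+O(\Omega^{-2r})\quad\text{on }\sigma(S)\cup\sigma(Q). \tag{7}$$

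Here $\Xi$ does not depend on $G$, vanishes on $\sigma(S)$, and satisfies $|\Xi|\asymp1$ on $\sigma(Q)$.

*Proof.* (a) Take the Taylor polynomial of degree $2r-1$ of $(1+s)^{2r-1}\exp(\sum c_ls^{2l+1})$, and divide it by $(1+s)^{2r-1}$. The result has jet $\mathbf c$, and it differs from $1$ by $O(\|\mathbf c\|)$ on the stated set. Odd powers of $\iota x$ are imaginary, so $\log|G_{\mathbf c}(\iota x)|=O(\|\mathbf c\|\min\{1,x^{2r}\})$. This gives (6).

(b) The coefficients of $\tau(\Omega s)$ are $O(t)$. Hence $U=(1+\tau)/(1-\tau)$ is such that $\log U(\Omega s)$ is odd and $O(t)$ on $|s|\le1/2$. Let $\mathbf c_t$ be the jet of $U(\Omega s)$. Cauchy's estimates give $G(s/\Omega)=U(s)+O(\Omega^{-2r})$ at the interpolation points, and (7) follows from (5). ∎

**Theorem 5.** Suppose Assumptions 1 and 2 hold, and let $q\in\sigma(Q)$. The minimax error for $W(q)$ is at least of order:

- $T^{-\beta/(4r-1)}$ if $2k\le\nu<2(k+r)$, even over systems of order at most $3r+k-1$;
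- $\sqrt{\log T/T}$ for every $\nu$;
- $1$ if $\nu<2k$.

*Proof.* In each case we give $W_1\in\mathcal W$ with $\mathrm{KL}(\mathbb P_{W_1},\mathbb P_{W_0})\lesssim1$ and with $|W_1(q)-W_0(q)|$ of the stated order. Membership in $\mathcal W$ follows from (4), and the bound on KL from Lemma 2.

For the first claim, fix a small $t>0$, let $\Omega=T^{1/(4r-1)}$, and take $G=G_{\mathbf c_t}$ in Lemma 4(b). By (6), $T\|f_1-f_0\|_2^2\lesssim1$. By (7), $T\max_{\sigma(S)}|W_1-W_0|^2\lesssim1$. Since $\beta\le2r-1$, (7) also gives $|W_1(q)-W_0(q)|\asymp\Omega^{-\beta}$.

For the second claim, write $\mathcal B(q)=e^{\iota\vartheta}$, let $n=\lceil\log T/(4\log\mu)\rceil$, and set

$$W_1=W_0\Big(1+\sqrt{n/T}\,P\Big),\qquad P=\frac{\chi(s)}{(s+1)^\nu}\,\frac1n\sum_{l=0}^{n-1}\cos(l\vartheta)\,\mathcal B(s)^l .$$

On $D$ we have $|P|\lesssim\mu^n\lesssim T^{1/4}$, so (4) applies. The functions $\mathcal B^l/(1+s)$ are orthogonal on the imaginary axis and have equal norms. Hence $\|W_0P\|_2^2\lesssim1/n$ and $T\|f_1-f_0\|_2^2\lesssim1$. Finally, $P=0$ on $\sigma(S)$, and $|P(q)|\gtrsim n^{-1}\sum_l\cos^2(l\vartheta)\gtrsim1$.

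For the third claim, take $W_1=(s+1)^{-r}\mathcal B_{a_\delta}$ with a fixed small $\delta\ne0$. Then $f_1=f_0$. By (5), $W_1$ agrees with $W_0$ on $\sigma(S)$ but not at $q$. ∎

### 3.2 Perturbation by Many Resonances

Theorem 5 gives the lower bounds of Theorem 1 except in case 1 with $\zeta<1$. There the class contains harder systems, whose order grows with $T$. We start with a lemma on Gaussian mixtures.

**Lemma 6.** Consider Gaussian laws with a common mean and covariances $K+\theta K_1$, $|\theta|\le1$. Suppose $K\succeq\sigma_z^2I/2$ and $\eta:=2\|K_1\|_{HS}/\sigma_z^2\le1/4$. If two probability measures for $\theta$ agree on all polynomials of degree at most $m$, then the two mixtures satisfy $\mathrm{TV}\le3(2\eta)^{m+1}$.

*Proof.* It suffices to treat finite-dimensional marginals. After an affine change of variables, the coordinates are independent and centred, with variances $1+\theta\lambda_l$, where $\sum\lambda_l^2\le\eta^2$. Their density $p_\theta$ is analytic in $\theta$ on $|\theta|\le1/(2\eta)$, where

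$$\int|p_\theta|=\prod_l\Big(\frac{|1+\theta\lambda_l|}{\operatorname{Re}(1+\theta\lambda_l)}\Big)^{1/2}\le\prod_l\big(1+4|\theta\lambda_l|^2\big)^{1/4}\le e^{1/4}.$$

By Cauchy's formula, the $j$th Taylor coefficient of $p_\theta$ has $L^1$ norm at most $e^{1/4}(2\eta)^j$. The terms with $j\le m$ cancel between the two mixtures, and summing the others gives the claim. ∎

**Theorem 7.** Suppose Assumptions 1 and 2 hold, with $\zeta<1$ and $2k\le\nu<2(k+r)$. For every $q\in\sigma(Q)$ and $\epsilon>0$, the minimax error for $W(q)$ is at least of order $T^{-\beta/(4r-\zeta)-\epsilon}$.

*Proof.* Let $0<\epsilon\le1/2$ and $\sigma_*=\sin(\pi/(2r))$. Set

$$\Omega=T^{1/(4r-\zeta)+\epsilon},\qquad w=\frac{25\,\Omega^\zeta}{\sigma_*},\qquad n=\Big\lfloor\frac{\Omega}{w\log T}\Big\rfloor,\qquad \xi_j=\Omega\Big(1+\frac jn\Big),$$

for $1\le j\le n$. Then $n\to\infty$, $n\le T$, and

$$Tw\,\Omega^{-4r}\lesssim T^{-2\epsilon}. \tag{8}$$

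*Step 1: the resonances.* Let $b_1,\dots,b_r$ be the left half-plane roots of $1+(-u^2)^r$. They satisfy $|b_l|=1$ and $\operatorname{Re}b_l\le-\sigma_*$. For $\theta\in[-\theta_0,\theta_0]^n$, with $\theta_0<1$ to be chosen, put

$$\rho_j=(1+\theta_j)^{1/(2r)},\qquad u_j(s)=\frac{s^2+\xi_j^2}{2ws},\qquad V_\theta(s)=\prod_{j=1}^n\prod_{l=1}^r\frac{u_j(s)-\rho_jb_l}{u_j(s)-b_l}.$$

This real rational function satisfies $V_\theta(0)=1$ and

$$|V_\theta(\iota\xi)|^2=\prod_{j=1}^n\big(1+\theta_j\psi_j(\xi)\big),\qquad\psi_j(\xi)=\frac1{1+|u_j(\iota\xi)|^{2r}}. \tag{9}$$

The point of the construction is that the squared gain is affine in each $\theta_j$, whereas the phase depends on $\rho_j$, which is not a polynomial in $\theta_j$.

We have $|u_j(s)|\ge\min_\pm|s\pm\iota\xi_j|/(2w)$. If $s\in D$ and $|u_j(s)|<2$, then $\xi_j/2\le|s|\le2\xi_j$, and so

$$\operatorname{Re}u_j(s)=\frac{\operatorname{Re}s}{2w}\Big(1+\frac{\xi_j^2}{|s|^2}\Big)\ge-\frac{\sigma_*}2 .$$

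Hence $|u_j-b_l|\gtrsim1+|u_j|$ throughout $D$. The $\xi_j$ are at least $w\log T$ apart, so for small $\theta_0$

$$|\log V_\theta|\lesssim\theta_0\sum_j\frac1{1+|u_j|}\lesssim\theta_0\Big(1+\frac{\log n}{\log T}\Big)\quad\text{on }D.$$

Fix $\theta_0$, independently of $T$, so that $|\log V_\theta|\le1/4$ on $D$.

*Step 2: their jet.* On $|s|\le1/2$,

$$\frac1{u_j(\Omega s)}=\frac w\Omega\,\frac{2s}{s^2+x_j^2},\qquad x_j=\frac{\xi_j}\Omega\in[1,2].$$

Therefore $|\log V_\theta(\Omega s)|\lesssim nw/\Omega\le1/\log T$ on this disc. By (9), the even Taylor coefficients of $\log V_\theta$ of order less than $2r$ vanish. Thus $V_\theta(\Omega s)$ has the jet

$$\mathbf c(\theta)=\frac{2\kappa w}{\Omega}\sum_{j=1}^n(\rho_j-1)\,\mathbf v(x_j)+O\Big(\frac w\Omega\Big), \tag{10}$$

where $\kappa=-\sum_lb_l>0$ and $\mathbf v(x)=\big((-1)^lx^{-2l-2}\big)_{l=0}^{r-1}$. The remainder comes from the terms $O(u_j^{-2})$, whose sum is $O(nw^2/\Omega^2)$.

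*Step 3: two priors.* Fix an integer $m\ge1/\epsilon$, and write $\rho(\theta)=(1+\theta)^{1/(2r)}$ for scalar $\theta$. Choose a probability density on $[-\theta_0,\theta_0]$, bounded away from zero, under which $\rho-1$ has mean zero. Add to it small multiples of the residual of $\rho$ after its $L^2$ projection onto the polynomials of degree at most $m$. This residual is bounded and nonzero. We obtain densities that agree on those polynomials, and under which the mean of $\rho-1$ takes any prescribed value in a fixed interval $[-\bar\rho,\bar\rho]$.

Let $t_0=0$ and $t_1=c_1/\log T$. The matrix $n^{-1}\sum_j\mathbf v(x_j)\mathbf v(x_j)^\top$ tends to a positive definite limit. Hence, if $c_1>0$ is small, for $i=0,1$ there are $\bar\rho_{ij}\in[-\bar\rho,\bar\rho]$ with

$$\frac{2\kappa w}\Omega\sum_j\bar\rho_{ij}\mathbf v(x_j)=\mathbf c_{t_i},$$

where $\mathbf c_t$ is given by Lemma 4(b). Under prior $i$, draw the $\theta_j$ independently from the above densities, with $\mathbb E(\rho_j-1)=\bar\rho_{ij}$. By (10), the vector $\mathbf d=\mathbf c_{t_i}-\mathbf c(\theta)$ satisfies

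$$\|\mathbf d\|\lesssim1/\log T,\qquad \mathbb E\|\mathbf d\|^2\lesssim nw^2/\Omega^2\le w/\Omega .$$

With $\delta_i=t_i\Omega^{-\beta}$, define

$$W_{i,\theta}(s)=(s+1)^{-r}\,\mathcal B_{a_{\delta_i}}(s)\,V_\theta(s)\,G_{\mathbf d}(s/\Omega).$$

This system is in $\mathcal W$ by (4). The product $V_\theta(\Omega s)G_{\mathbf d}(s)$ has jet $\mathbf c_{t_i}$, so (7) holds for every $\theta$. Since $\beta\le2r-1$, the values at $q$ under the two priors are separated by a multiple of $\Omega^{-\beta}/\log T$.

*Step 4: the data cannot separate the priors.* Let $g_\theta=f_0|V_\theta(\iota\,\cdot)|^2$. By Steps 1 and 2 and the Schwarz lemma, both $V_\theta(s)$ and $G_{\mathbf d}(s/\Omega)$ equal $1+O(\min\{1,|s|/\Omega\})$ on $D$. It follows that, uniformly in $\theta$,

$$\|g_\theta-f_0\|_\infty\to0,\qquad\|W_{i,\theta}-W_0\|_\alpha\to0 .$$

Lemma 2 and (6)–(8) now give

$$\mathbb E\,\mathrm{KL}(\mathbb P_{W_{i,\theta}},\mathbb G_{g_\theta})\lesssim o(1)+T\Omega^{1-4r}\,\mathbb E\|\mathbf d\|^2+T\Omega^{-4r}\to0 .$$

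It remains to compare the two mixtures of the laws $\mathbb G_{g_\theta}$. For $|\xi|\le\Omega/2$ we have $f_0\psi_j\lesssim(w/\Omega^2)^{2r}$. For $|\xi|\ge\Omega/2$ we have $f_0\lesssim\Omega^{-2r}$ and $|u_j(\iota\xi)|\ge\big||\xi|-\xi_j\big|/(2w)$. Thus $\|f_0\psi_j\|_2^2\lesssim w\Omega^{-4r}$.

Fix all coordinates of $\theta$ except $\theta_j$. By (9), the covariance of $\mathbb G_{g_\theta}$ has the form $K+\theta_jK_1$, with

$$\|K_1\|_{HS}\lesssim\sqrt T\,\|f_0\psi_j\|_2\lesssim T^{-\epsilon}.$$

Change the law of one coordinate at a time from prior $0$ to prior $1$. By Lemma 6, the total change in TV is $O(nT^{-\epsilon(m+1)})$, which tends to zero.

The testing bound therefore gives an error of order at least $T^{-\beta/(4r-\zeta)-\beta\epsilon}/\log T$. Since $\epsilon$ can be arbitrarily small, the claim follows. ∎

**Remark 1.** Requiring $\Upsilon\Pi$ to be invertible, as in [5], does not remove these bounds. Multiply each system above by $1+p(s)/(s+1)^{2\nu}$, where $p$ has degree less than $2\nu$ and independent, uniformly distributed, arbitrarily small real coefficients. For fixed $T$, this changes the laws and the moments arbitrarily little and keeps the system in $\mathcal W$. By (2), $\det\Upsilon\Pi$ is a polynomial in the coefficients of $p$. It is nonzero, because the $2\nu$ moments can be made equal to those of a minimal system of order $\nu$. Hence $\Upsilon\Pi$ is invertible almost surely.

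## 4 Estimation at the Optimal Exponent

In this section $\nu\ge2k$, and only the record of (1) is used. We estimate the gain, deduce a phase whose error has a known structure, and correct that phase with the moments at $\sigma(S)$.

Let $\Lambda$ be the set of $\lambda>0$ with $\iota\lambda\in\sigma(S)\cup\sigma(Q)$, and let $\Lambda_S$ be the subset that belongs to $S$. Put $J=\nu/2-k$, so that $\beta=2J+1$, and

$$\mathcal R(X)=\sqrt{\log(e+X)/X}.$$

Note that $\mathcal R(T/x)\le\sqrt x\,\mathcal R(T)$ for $x\ge1$.

### 4.1 Estimation of the Gain and of the Phase

**Lemma 8.** (a) For every real even $g\in L^2$, the integral $\int gf\,d\xi$ can be estimated with root mean square error $O(\|g\|_2/\sqrt T)$.

(b) There is an estimate $\hat f(\xi)$, with $M^{-2}\le\langle\xi\rangle^{2r}\hat f(\xi)\le M^2$, such that

$$\mathbb E|\hat f(\xi)-f(\xi)|\lesssim\langle\xi\rangle^{-2r}\,\mathcal R\big(T\langle\xi\rangle^{\zeta-4r}\big)\le\mathcal R(T).$$

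*Proof.* (a) Let $P$ be the orthogonal projection in $L^2[0,T]$ onto the complement of the span of the entries of $\omega$. Let $(\lambda_l,e_l)$ be the eigenpairs of $P\mathcal T_gP$ with $\lambda_l\ne0$, and consider

$$\frac{2\pi}{\sigma_v^2T}\sum_l\lambda_l\big(Y(e_l)^2-\sigma_z^2\big).$$

We have $\|K\|\lesssim1$ and $\|P\bar y\|_2=\|P\tilde y\|_2\lesssim1$. The variance formula for Gaussian quadratic forms then bounds the variance by $O(\|\mathcal T_g\|_{HS}^2/T^2)$, which is $O(\|g\|_2^2/T)$.

The operator $P\mathcal T_fP-\mathcal T_f$ has bounded norm and rank at most $2\nu$, and $\|\mathcal H\mathcal H^*\|_{HS}\lesssim1$. By (3), the mean is therefore, up to $O(\|g\|_2/\sqrt T)$,

$$\frac{2\pi}T\operatorname{tr}(\mathcal T_g\mathcal T_f)=2\pi\int_{-T}^T\check g(t)\gamma(t)\Big(1-\frac{|t|}T\Big)dt=\int gf\,d\xi+O(\|g\|_2/T).$$

(b) Let $w=\langle\xi\rangle^\zeta/2$ and $F(x)=f(\xi+wx)$. Write $f(\xi')=W(\iota\xi')W(-\iota\xi')$. By Assumption 2(a), $F$ is analytic and $O(\langle\xi\rangle^{-2r})$ on the rectangle $|\operatorname{Re}x|\le3/2$, $|\operatorname{Im}x|\le\alpha/2$. By Bernstein's theorem [19, Thm. 8.2], $F$ is within $O(\langle\xi\rangle^{-2r}e^{-cn})$ of a polynomial of degree less than $n$ on $[-1,1]$, for a fixed $c>0$.

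Let $k_n(x)=\sum_{j<n}p_j(0)p_j(x)$ on $[-1,1]$, where the $p_j$ are the orthonormal Legendre polynomials. The numbers $p_j(0)$ are bounded, so $\|k_n\|_2^2\lesssim n$. Since $k_n$ reproduces the value at $0$ of polynomials of degree less than $n$,

$$\int_{-1}^1k_nF\,dx=f(\xi)+O\big(\sqrt n\,e^{-cn}\langle\xi\rangle^{-2r}\big).$$

By (a), this integral can be estimated with error $O(\sqrt{n/(wT)})$. Choose $n=\lceil c^{-1}\log(e+T\langle\xi\rangle^{\zeta-4r})\rceil$, and project the estimate onto the stated interval. ∎

The estimate is piecewise mean-square continuous in $\xi$, and we use a jointly measurable version.

On $\operatorname{Re}s\ge0$ the derivative of $(s+1)^rW$ is bounded by $M/\alpha$. By Assumption 2(b), the right half-plane zeros of $W$ then have real part at least $\alpha/M^2$. Let $\mathcal A$ be the compact set of real polynomials $a$ with $\deg a\le k$, $a(0)=1$ and all zeros in $\operatorname{Re}s\le-\alpha/M^2$. Since $W(0)>0$, Bode's relation [10] gives, for some $a^\circ\in\mathcal A$,

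$$W(\iota\lambda)=\sqrt{f(\lambda)}\,e^{\iota\phi(\lambda)}\mathcal B_{a^\circ}(\iota\lambda),\qquad\phi(\lambda)=\frac\lambda\pi\int_0^\infty\frac{\log(f(\xi)/f(\lambda))}{\xi^2-\lambda^2}\,d\xi. \tag{11}$$

Let $\mathcal P$ be the space of real polynomials $\varphi(\lambda)=\sum_{l=0}^{J-1}\varphi_l\lambda^{2l+1}$, with $\mathcal P=\{0\}$ if $J=0$. We measure their size by

$$N(\varphi)=\sum_{l=0}^{J-1}|\varphi_l|^{\beta/(2l+1)},$$

which satisfies $N(\varphi-\varphi')\lesssim N(\varphi)+N(\varphi')$. Finally, let $\mathcal U(T)=\mathcal R(T)$ if $\nu\ge2(k+r)$, and $\mathcal U(T)=T^{-\beta/(4r-\zeta)}$ otherwise. In both cases $\mathcal R(T)\lesssim\mathcal U(T)$.

**Lemma 9.** There are estimates $\hat\phi(\lambda)$, $\lambda\in\Lambda$, and an unobserved random polynomial $\varphi^\circ\in\mathcal P$, such that

$$\mathbb E\Big[\max_\Lambda|\phi-\hat\phi-\varphi^\circ|+N(\varphi^\circ)\Big]\lesssim\mathcal U(T).$$

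*Proof.* Let $\ell(x)=\log x-x+1$ and $x(\xi)=f(\xi)/f(\lambda)$. Then

$$\phi(\lambda)=\frac{\tilde f(\lambda)}{f(\lambda)}+\frac\lambda\pi\int_0^\infty\frac{\ell(x(\xi))}{\xi^2-\lambda^2}\,d\xi, \tag{12}$$

where $\tilde f$ is the Hilbert transform

$$\tilde f(\lambda)=\frac\lambda\pi\int_0^\infty\frac{f(\xi)-f(\lambda)}{\xi^2-\lambda^2}\,d\xi=-\int_0^\infty\gamma(t)\sin(\lambda t)\,dt .$$

Truncate the last integral at $t=\alpha^{-1}\log T$, which costs $O(1/T)$. By Parseval's identity and Lemma 8(a), $\tilde f(\lambda)$ can then be estimated with error $O(\mathcal R(T))$.

Let $\xi_0=2\max\Lambda$. By Cauchy's estimates there is a known constant $c_2$ with $|x(\xi)-1|\le c_2|\xi-\lambda|$ on $[0,\xi_0]$. Put $\hat x(\xi)=\hat f(\xi)/\hat f(\lambda)$, and for $\xi\le\xi_0$ project this value onto the interval with centre $1$ and radius $c_2|\xi-\lambda|$. Then $\mathbb E|x-\hat x|\lesssim\mathcal R(T)$ for all $\xi$. Define $\hat\phi$ by inserting these estimates into (12).

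On $[0,\xi_0]$, both $x$ and $\hat x$ are bounded away from zero and $\ell'(1)=0$. Hence $|\ell(x)-\ell(\hat x)|\lesssim|\xi-\lambda|\,|x-\hat x|$, which cancels the singularity. For $\xi>\xi_0$, with $\Delta=\log(f/\hat f)$,

$$\ell(x)-\ell(\hat x)=\Delta(\xi)-\Delta(\lambda)-(x-\hat x).$$

Consequently, up to a term with expected modulus $O(\mathcal R(T))$,

$$\phi(\lambda)-\hat\phi(\lambda)=\frac\lambda\pi\int_{\xi_0}^\infty\frac{\Delta(\xi)}{\xi^2-\lambda^2}\,d\xi=\varphi^\circ(\lambda)+O(\eta),$$

where

$$\varphi^\circ_l=\frac1\pi\int_{\xi_0}^\infty\frac{\Delta(\xi)}{\xi^{2l+2}}\,d\xi,\qquad\eta=\int_{\xi_0}^\infty\frac{|\Delta(\xi)|}{\xi^{\beta+1}}\,d\xi .$$

Since $|\Delta|\le4\log M$, splitting the integral at $X$ gives $|\varphi^\circ_l|\lesssim X^{\beta-2l-1}\eta+X^{-2l-1}$. The choice $X=\eta^{-1/\beta}$ yields $N(\varphi^\circ)\lesssim\eta$.

By Lemma 8(b),

$$\mathbb E\eta\lesssim\int_{\xi_0}^\infty\min\big\{1,\mathcal R(T\xi^{\zeta-4r})\big\}\,\xi^{-\beta-1}\,d\xi .$$

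If $\beta\ge2r+1$, the integrand is at most $\mathcal R(T)\,\xi^{2r-\zeta/2-\beta-1}$ for $\xi\geq1$, so $\mathbb E\eta\lesssim\mathcal R(T)$. If $\beta\le2r-1$, substitute $\xi=T^{1/(4r-\zeta)}u$. This gives $T^{-\beta/(4r-\zeta)}$ times an integral in $u$ that converges on $(0,\infty)$, because $0<\beta<2r-\zeta/2$. ∎

### 4.2 Correction of the Phase

The error in $\hat\phi$ can be much larger than $\mathcal U(T)$, and $a^\circ$ is unknown. The next lemma shows that the moments at $\sigma(S)$ control both effects together.

**Lemma 10.** For $a,a'\in\mathcal A$ and $\varphi\in\mathcal P$, let $E(\lambda)=|e^{\iota\varphi(\lambda)}\mathcal B_a(\iota\lambda)-\mathcal B_{a'}(\iota\lambda)|$. Then

$$\max_\Lambda E\lesssim\max_{\Lambda_S}E+N(\varphi).$$

*Proof.* Since $E\le2$, we may assume that $N=N(\varphi)$ is small. Write $\varphi(\lambda)=\Phi(N^{1/\beta}\lambda)$, where $\Phi$ is odd with coefficients bounded by $1$. Expanding $\tan(\Phi/2)$ at the origin gives

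$$\tan(\varphi/2)=\tau+O(N)\quad\text{on }\Lambda,$$

where $\tau$ is an odd polynomial of degree at most $2J-1$, and $\tau=0$ if $J=0$.

Write $p(\lambda)=a(-\iota\lambda)a'(\iota\lambda)=p_1(\lambda)+\iota p_2(\lambda)$. The real polynomial $p_1$ is even of degree at most $2k$, and $p_2$ is odd of degree at most $2k-1$. By compactness of $\mathcal A$, $|p|\asymp1$ on $\Lambda$. Moreover,

$$E=\frac{2\cos(\varphi/2)}{|p|}\,\big|p_2+p_1\tan(\varphi/2)\big| .$$

The polynomial $p_2+p_1\tau$ is odd and has degree at most $\nu-1$. By Lagrange interpolation, its values on $\Lambda$ are bounded by a constant times its largest modulus on the $\nu/2$ points of $\Lambda_S$. ∎

**Algorithm 1** (estimation of $\Upsilon B$ and $\Upsilon\Pi$).

1. Compute the least squares estimates $\hat w(\lambda)$ of $W(\iota\lambda)$ for $\lambda\in\Lambda_S$.
2. Compute $\hat f$ and $\hat\phi$ as in Lemmas 8 and 9, and set
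$$\hat W_{a,\varphi}(\lambda)=\sqrt{\hat f(\lambda)}\;e^{\iota(\hat\phi(\lambda)+\varphi(\lambda))}\,\mathcal B_a(\iota\lambda).$$
3. Select measurably a minimizer $(\hat a,\hat\varphi)\in\mathcal A\times\mathcal P$ of
$$\max_{\Lambda_S}|\hat w-\hat W_{a,\varphi}|+N(\varphi).$$
4. Return the values $\hat W_{\hat a,\hat\varphi}(\lambda)$, $\lambda\in\Lambda$, their conjugates, and the matrices given by (2).

The minimization has $\nu/2$ real unknowns, whatever the order of the system. The minimum exists because $\mathcal A$ is compact and $N$ is coercive.

**Theorem 11.** Suppose Assumptions 1 and 2 hold and $\nu\ge2k$. Then Algorithm 1 satisfies

$$\sup_{W\in\mathcal W}\mathbb E_W\max_{\lambda\in\Lambda}\big|\hat W_{\hat a,\hat\varphi}(\lambda)-W(\iota\lambda)\big|\lesssim\mathcal U(T).$$

*Proof.* Let

$$Z=\max_\Lambda\big|\hat W_{a^\circ,\varphi^\circ}(\lambda)-W(\iota\lambda)\big|+\max_{\Lambda_S}\big|\hat w(\lambda)-W(\iota\lambda)\big|+N(\varphi^\circ).$$

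By (11) and Lemmas 8 and 9, $\mathbb EZ\lesssim\mathcal U(T)$. The objective in step 3 is at most $Z$ at $(a^\circ,\varphi^\circ)$, and hence also at $(\hat a,\hat\varphi)$. Therefore $N(\hat\varphi-\varphi^\circ)\lesssim Z$, and $|\hat W_{\hat a,\hat\varphi}-\hat W_{a^\circ,\varphi^\circ}|\le2Z$ on $\Lambda_S$. Since $\hat f\asymp1$ on $\Lambda$, Lemma 10 with $\varphi=\hat\varphi-\varphi^\circ$ bounds this difference by $O(Z)$ on all of $\Lambda$. ∎

This completes the proof of Theorem 1.

**Corollary 12.** Under Assumptions 1 and 2, the lower bounds of Theorem 1 apply to the worst-case expected moment mismatch at $\sigma(Q)$ of any model computed from the data. If $\nu\ge2k$, a model of order $\nu$, not necessarily stable, attains the upper bounds at all $2\nu$ points.

*Proof.* Evaluating a model at $q$ is an estimator of $W(q)$, which proves the first claim. Generic conjugate-symmetric values at $2\nu$ points are interpolated by a real strictly proper model of order $\nu$ [17]. Apply this to the output of Algorithm 1, after a generic perturbation of size at most $1/T$. ∎

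**Remark 2.** The disturbance $v$ is needed for convergence. If $\sigma_v=0$, then $W_0$ and $W_0(1+t\chi/(s+1)^\nu)$, for a fixed small $t$, give the same covariance in (3) and the same $C\Pi$. Their divergence stays bounded as $T\to\infty$, although their moments at $\sigma(Q)$ differ.

**Remark 3.** With its minimal window of $\nu$ samples, the estimate in [5, Algorithm 1] satisfies $\widehat{\Upsilon\Pi}\,\omega(T)=\hat d(T)-\varpi(T)$, where $\hat d$ is the surrogate signal of [5]. The right-hand side contains $\int_0^Te^{Q(T-t)}Rz\,dt$, which is independent of its other terms. The expected error of that estimate therefore grows at least like $\sqrt T$.

**Remark 4.** The proof of Theorem 11 does not use the number of points in $\sigma(Q)$. The same record gives the same rate at any fixed finite set of nonzero imaginary points. The lower bounds, on the other hand, concern the two experiments of [5]. A generator of order $2\nu$ that excites $\sigma(Q)$ directly gives the rate $T^{-1/2}$ by least squares. Theorem 1 thus measures the cost of filtering at the second set of frequencies instead of exciting them.

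## 5 Example

Take $k=0$, $r=2$, $\sigma(S)=\{\pm\iota\}$ and $\sigma(Q)=\{\pm2\iota\}$. For a fixed small $t>0$ and $\Omega=T^{1/7}$, consider the stable minimum-phase systems

$$W_0=\frac1{(s+1)^2},\qquad W_1=\frac1{(s+1)^2}\Big(1+t\,\frac{s(s^2+1)}{(s+\Omega)^3}\Big).$$

They agree at $\pm\iota$. For $|\xi|\le\Omega$, the real part of $s(s^2+1)/(s+\Omega)^3$ at $s=\iota\xi$ is $O(\langle\xi\rangle^4/\Omega^4)$. Hence $f_1-f_0=O(\min\{\Omega^{-4},\xi^{-4}\})$, and $T\|f_1-f_0\|_2^2\lesssim1$. By Lemma 2, the data do not reliably separate the two systems. Nevertheless,

$$|W_1(2\iota)-W_0(2\iota)|=\frac{6t}{5(4+\Omega^2)^{3/2}}\asymp T^{-3/7}.$$

For $\zeta=1$ this is the exact minimax rate. For $\zeta=0$, the resonances of Theorem 7 lower the exponent from $3/7$ to $3/8$.

The table lists the exponents for minimum-phase systems of relative degree $r=4$.

| | $\nu=2$ | $\nu=4$ | $\nu=6$ | $\nu\ge8$ |
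|---|---|---|---|---|
| $\zeta=1$ | $1/5$ | $1/3$ | $7/15$ | $1/2$ |
| $\zeta=0$ | $3/16$ | $5/16$ | $7/16$ | $1/2$ |

## Conclusions

Under Assumptions 1 and 2, we have determined the minimax error exponent of the noisy two-sided interconnection for every generator order. It equals $0$ for $\nu<2k$, and $\min\{1/2,(\nu-2k+1)/(4r-\zeta)\}$ otherwise. The exponent $1/2$ is reached exactly when the generator contains one sinusoid for each of the $k$ admissible right half-plane zeros and for each of the $r$ zeros at infinity. For $\zeta<1$, our bounds in the intermediate range differ by a factor $T^{o(1)}$, whose exact size remains open. Imaginary zeros, sampled records and multivariable systems are not covered.
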